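# The Computational Price of Gap-Adjusted Misspecification in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model has $\rho$-gap-adjusted misspecification if its error on each action is at most $\rho$ times that action's suboptimality gap. Known no-regret guarantees need $\rho=O(1/\sqrt d)$, and the matching lower bound uses very large action sets. We study contextual bandits with a fixed number of arms, where an exponential-time learner has $\tilde O(\sqrt{dT})$ regret for every $\rho<1$. We determine what is possible in polynomial time. For $d\le T$, $\rho$ bounded away from $1$, and $L=\log(2/\rho)$, the best regret of an efficient learner is
$$T\cdot 2^{-\tilde\Theta\left(\min\left\{\log T,\ \sqrt{L\log T}+L\log T/\log d\right\}\right)},$$
where $\tilde\Theta$ hides a factor $O((\log\log T)^2)$.

The upper bound is unconditional. It allows adaptive contexts and only requires the model's gaps to be correct up to a constant factor. Its dimension-free part holds for every bounded kernel. The lower bound holds with two arms and i.i.d. contexts, assuming that the best known exponent for learning parity with noise (LPN) is optimal up to a constant. A much weaker assumption already excludes regret $\mathrm{poly}(d)\,T^{0.99}$ at any fixed $\rho>0$, since an efficient learner with this regret would break LPN in time $2^{O(\sqrt{n\log n})}$. The algorithm rests on a multiscale polynomial certificate of regret. The reduction rests on the Merlin–Arthur protocol for inner product.

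## 1 Introduction

Linear contextual bandits are a standard model for repeated decisions with side information, such as choosing an article for a reader or a treatment for a patient. In round $t\in[T]$, nature presents $K$ arms with features $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and hidden mean rewards $f_t(1),\dots,f_t(K)$. The learner picks an arm $a_t$ and observes a noisy reward. Its regret is
$$R_T=\sum_{t=1}^T\Delta_t(a_t),\qquad \Delta_t(a)=\max_{a'}f_t(a')-f_t(a).$$

When the means are exactly linear in the features, LinUCB has $\tilde O(d\sqrt T)$ regret (Abbasi-Yadkori et al., 2011). A uniform model error adds a term linear in $T$ (Lattimore et al., 2020). Liu et al. (2023, 2025) proposed a way around this: demand accuracy from the model only in proportion to how close an action is to optimal.

**Definition 1 ($\rho$-Gap-Adjusted Misspecification, $\rho$-GAM).** An instance is $\rho$-GAM if some $w_*$ satisfies $|w_*^\top x_{t,a}-f_t(a)|\le\rho\,\Delta_t(a)$ for all $t$ and $a$.

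For every $\rho<1$, such a model identifies the best arm in every round. Yet the known $\sqrt T$ guarantees need $\rho=O(1/\sqrt d)$ or smaller, so they require almost exact realizability in high dimension. Liu et al. (2024) showed that this is essentially unavoidable when there are about as many actions as rounds. With few arms there is no such statistical obstacle, because exponential weights over all linear policies tolerate every $\rho<1$ (Proposition 3). However, that method needs no reward model and takes exponential time. Tractability is a main reason to model rewards in the first place, which leads to our question.

> How much of the tractability of a linear model survives when the model is only accurate relative to the gaps?

**Contributions.** Put $L=\log(2/\rho)$ and
$$\mathcal E(L)=\min\Big\{\log T,\ \sqrt{L\log T}+\frac{L\log T}{\log d}\Big\}.\tag{1}$$
For a fixed number of arms and $\rho$ bounded away from $1$, we prove the following.

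- A polynomial-time algorithm has regret $O(T2^{-c\,\mathcal E(L)})$ (Corollary 8). To our knowledge it is the first efficient no-regret algorithm for contextual bandits under a GAM level that does not vanish with $d$. It also works with arbitrary bounded kernels.
- Under an LPN assumption, every polynomial-time algorithm has regret at least $T2^{-C\,\mathcal E(\tilde L)}$, where $\tilde L=(L+\log\log T)\log\log T$ (Theorem 12).
- For constant $\rho$ and $d=2^{\sqrt{\log T}}$, unlimited computation therefore gives regret $T^{1/2+o(1)}$, while the best efficient regret is $T/2^{(\log T)^{1/2+o(1)}}$.
- The bounds locate the threshold for polynomial rates. Efficient regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is achievable when $\rho\le d^{-\zeta}$ for any constant $\zeta>0$. Under the assumption, it is impossible when $\rho\ge d^{-o(1/\log\log d)}$.

**Technical novelty.**

1. We construct a polynomial in the unknown parameter that correlates with the error of any forecast whose favorite arm is $\epsilon$-suboptimal. It handles all scales of gaps at once, and its degree is logarithmic in $1/\epsilon$.
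2. This polynomial takes huge values. We prove the correlation with a margin proportional to the polynomial's own magnitude, and this margin absorbs the statistical error.
3. We turn LPN samples into bandit rounds whose features contain a random *guess* of a Merlin–Arthur proof. A linear score recognizes correct guesses. A hidden random Hankel form makes the mean reward track that score while the observed rewards remain pseudorandom.

Section 2 reviews earlier work. Section 3 gives the setup, the assumptions and the algorithm. Section 4 proves the upper bound, Section 5 proves the lower bound, and Section 6 concludes. Appendix A contains technical lemmas.

## 2 Related Work

Liu et al. (2023) introduced GAM and analyzed LinUCB for $\rho=O(1/(d\sqrt{\log T}))$. They conjectured that a new algorithm could reach $\sqrt T$ regret for all $\rho<1$. Liu et al. (2025) reached $\rho\le1/(16\sqrt d)$ by phased elimination on a fixed action set, and named kernelized bandits as a next step. Liu et al. (2024) independently obtained the same order of $\rho$, together with a reduction to corruption-robust learning. They also proved $\Omega(\rho T)$ regret when $\rho\ge\sqrt{8\log(3T)/(d-1)}$, using the many-action instance of Lattimore et al. (2020). Our lower bound uses two arms and is computational.

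Other treatments of misspecification either pay linearly for model error (Foster and Rakhlin, 2020) or need the error to be below the minimum gap divided by $\sqrt d$ (Zhang et al., 2023). Agnostic methods need no reward model but assume a classification oracle (Agarwal et al., 2014). The closest efficient method is that of Diakonikolas et al. (2024), who assume that a linear score ranks the arms with a margin. Their guarantee is an advantage over a random arm, and it does not give sublinear regret.

Learning halfspaces is known to be hard under agnostic noise (Daniely, 2016) and Massart noise (Diakonikolas et al., 2022; Nasser and Tiegel, 2022). Those models tie the labels only to the *sign* of the score. GAM also fixes magnitudes, so we need a different construction. Our score is the verifier in the inner-product protocol of Aaronson and Wigderson (2009). Abboud et al. (2017) encoded such a verifier as an inner product of vectors to prove worst-case hardness of approximation.

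Our algorithm also uses several known ideas. Polynomial certificates of suboptimality appear in Diakonikolas et al. (2020), for halfspaces under distributional assumptions. Shalev-Shwartz et al. (2011) use kernelized polynomial approximation without such assumptions, at a cost exponential in the Lipschitz constant of a smoothed threshold. Products over geometric scales go back to Newman (1964). Forecasting against a family of tests is defensive forecasting (Vovk et al., 2005), and our inner loop solves an expected variational inequality, as in Farina and Perdomo (2026). Capping leverage by weights follows He et al. (2022).

## 3 Preliminaries

### 3.1 Notations

Logarithms are base $2$ unless written $\ln$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The vector $\mathbf 1_a$ is a coordinate vector and $\mathbb I[\cdot]$ is an indicator. Throughout, $T,K,d\ge2$ and $0<\rho<1$.

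### 3.2 Problem Setup

Nature may choose the features and $f_t$ using everything that happened before round $t$. The reward $y_t$ has conditional mean $f_t(a_t)$. Our upper bounds need only the following condition, a per-round version of the weak GAM of Liu et al. (2025).

**Definition 2 (Weak $\rho$-GAM).** Some $w_*$ satisfies, for all $t$ and $a$,
$$(1-\rho)\Delta_t(a)\le\max_{a'}w_*^\top(x_{t,a'}-x_{t,a})\le(1+\rho)\Delta_t(a).$$

Definition 1 forces $\max_aw_*^\top x_{t,a}=\max_af_t(a)$, so it implies Definition 2. Put
$$\kappa=\frac{1+\rho}{1-\rho},\qquad\theta=\frac{w_*}{1+\rho},\qquad g_t(a)=\max_{a'}\theta^\top(x_{t,a'}-x_{t,a}).$$
Definition 2 then reads
$$g_t(a)\le\Delta_t(a)\le\kappa\,g_t(a).\tag{2}$$
For example, (2) holds if $f_t(a)$ is an unknown, time-varying function of $\theta^\top x_{t,a}$ with slope in $[1,\kappa]$.

**Proposition 3 (Unlimited Computation).** Under Definition 2 and Assumption 4 below, some learner has $\mathbb ER_T\le2+2\sqrt{2KdT\ln(3B\kappa T)}$.

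*Proof.* Take a $1/(\kappa T)$-net of the radius-$B$ ball with $M\le(3B\kappa T)^d$ points. Use the greedy policy of each point as an expert. The expert nearest to $\theta$ always plays an arm with $g_t\le2/(\kappa T)$, so its total regret is at most $2$. For rewards in $[-1,1]$, EXP4 has expected regret at most $2\sqrt{2KT\ln M}$ to each fixed expert (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). ∎

### 3.3 Assumptions

**Assumption 4 (Boundedness).** We have $\|x_{t,a}\|\le1$, $\|w_*\|\le B$ with $B\ge1$, and $f_t(a),y_t\in[-1,1]$.

The learner knows $T$, $B$ and $\rho$. It is *efficient* if its total running time is polynomial in $T$, $K$, $d$ and the bit length of the features and rewards.

An LPN sample with secret $s\in\mathbb F_2^n$ is a pair $(\ell,\ell(s)+e)$. Here $\ell$ is a uniformly random linear functional and $e$ is an independent $\mathrm{Bernoulli}(1/4)$ bit. An algorithm *breaks LPN* if it distinguishes, with advantage at least $1/2$, independent samples with a common uniform secret from samples with uniform independent labels.

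**Assumption 5 (LPN).** For some $c_0>0$ and all large $n$, no randomized circuit of size $2^{c_0n/\log n}$ breaks LPN in dimension $n$.

The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003). Only Theorem 12(b) uses Assumption 5.

### 3.4 Algorithm

Fix an accuracy $0<\epsilon\le\min\{\rho,1-\rho\}$ and define
$$\bar\kappa=\frac{\kappa+1/\kappa}{2},\quad\bar\rho=\frac{2\rho}{1+\rho^2},\quad\alpha=\bar\rho^{-1/5},\quad\gamma=1-\frac1\alpha,\quad\tau_j=\frac{\epsilon\,\alpha^j}{\kappa},\quad\delta=\frac{\gamma\tau_0}{4\alpha^2}.$$
Let $J$ be the largest integer with $\tau_J\le2$. Let $r$ be the least even integer with
$$\alpha^{r-2}\ge64K\kappa/\gamma,\tag{3}$$
and put $p=r(J+1)$.

Consider features $x_1,\dots,x_K$ and a *forecast* $\hat f\in[-1,1]^K$. Let $\hat a$ be the first maximizer of $\hat f$. Write $u_a=\hat f(\hat a)-\hat f(a)$ and $s_a=\theta^\top(x_a-x_{\hat a})$. At each scale $j$ define
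$$h_{a,j}=\frac{\alpha}{\bar\kappa(u_a+\tau_j)},\qquad z_{a,j}=\alpha+h_{a,j}(s_a-\tau_j),\qquad A_j=\sum_az_{a,j}^r,\qquad\Pi_j=\prod_{i<j}A_i,$$
with $\Pi_0=1$. The *certificate* $\Psi\in\mathbb R^K$ is given by
$$\psi_a=\tau_0\sum_{j=0}^J\Pi_j\,h_{a,j}\,z_{a,j}^{r-1},\qquad\Psi=\sum_a\psi_a(\mathbf 1_a-\mathbf 1_{\hat a}).\tag{4}$$

The learner cannot evaluate $\Psi$, because it does not know $\theta$. But $\Psi$ is a polynomial of degree less than $p$ in $\theta$, so it is linear in a lifted parameter.

**Lemma 6 (Linearization).** We have $\Psi=\Phi W$. The vector $W\in\mathbb R^D$ depends only on $\theta$, and the matrix $\Phi\in\mathbb R^{K\times D}$ depends only on the features and the forecast. Moreover,
$$D\le(d+1)^p,\qquad\|W\|\le(2B)^p,\qquad\|\Phi\|_F\le G:=(2/\epsilon)^{3p}.$$

The proof is in Appendix A. Let $\Phi_t(\hat f)$ denote this matrix for the features of round $t$. The algorithm chooses forecasts whose errors are nearly uncorrelated with all lifted parameters at once.

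**Algorithm 1 (Certificate Forecasting).**

*Input:* $\epsilon$, $\lambda>0$ and $\Gamma\ge1$. Set
$$\sigma=\frac{2K}{\epsilon},\quad\beta=3\sigma\sqrt{\frac\Gamma\epsilon},\quad\nu=\frac\delta\beta,\quad\eta=\frac1{\sigma^2T^3},\quad N=\lceil K\sigma^2T^4\rceil,\quad S_0=0,\quad\Sigma_0=\lambda I.$$

*For* $t=1,\dots,T$:

1. Observe the features. For any forecast $\hat f$, define
$$\omega_t(\hat f)=\min\Big\{1,\frac{\nu}{\|\Phi_t(\hat f)\Sigma_{t-1}^{-1/2}\|_F}\Big\},\qquad V_t(\hat f)=\omega_t(\hat f)\,\Phi_t(\hat f)\,\Sigma_{t-1}^{-1}S_{t-1}.$$
2. Start from $\hat f^1=0$. Let $\hat f^{i+1}$ be the projection of $\hat f^i+\eta V_t(\hat f^i)$ onto $[-1,1]^K$. Draw $\hat f_t$ uniformly from $\hat f^1,\dots,\hat f^N$.
3. With probability $1-\epsilon$, play the first maximizer $\hat a_t$ of $\hat f_t$ and set $\hat e_t=0$. Otherwise play a uniform arm $a_t$ and set $\hat e_t=(K/\epsilon)(y_t-\hat f_t(a_t))\mathbf 1_{a_t}$.
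4. With $\omega_t=\omega_t(\hat f_t)$ and $F_t=\omega_t\Phi_t(\hat f_t)$, update $S_t=S_{t-1}+F_t^\top\hat e_t$ and $\Sigma_t=\Sigma_{t-1}+F_t^\top F_t$.

The $D$-dimensional objects are never written down (Lemma 17).

## 4 Results of Certificate Forecasting

**Theorem 7.** Suppose Definition 2 and Assumption 4 hold, and let $0<\epsilon\le\min\{\rho,1-\rho\}$. With suitable $\lambda$ and $\Gamma$, Algorithm 1 runs in time polynomial in $T,K,d,p,1/\epsilon$ and the input length. It guarantees
$$\mathbb ER_T\le7\epsilon T+O\Big(\frac{K^2}{\epsilon^{13}}\Big)\min\Big\{(d+1)^{4p}\log^2\frac{BT}\epsilon,\ \Big(\frac{2B}\epsilon\Big)^{8p}\Big\}.\tag{5}$$
If $\rho\le\rho_0<1$, then for a constant $C$ depending only on $\rho_0$,
$$p\le C\Big(1+\frac{\log K}L\Big)\Big(1+\frac{\log(1/\epsilon)}L\Big).\tag{6}$$

**Corollary 8.** Fix $K$ and $\rho_0<1$, and let $B=1$. There are $c,C>0$ and an efficient learner such that, for all $T$, $d$ and $\rho\le\rho_0$, every weak $\rho$-GAM instance has
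$$\mathbb ER_T\le C\,T\,2^{-c\,\mathcal E(L)}.$$

**Remark 9.** For $\rho\le d^{-\zeta}$ with $0<\zeta\le1$, the corollary gives regret $O(T^{1-c\zeta})$. The second branch of (5) and its proof do not involve $d$, and the algorithm uses the features only through inner products. So for fixed $K$, $B$ and $\rho<1$, the regret is $T2^{-\Omega(\sqrt{\log T})}$ for every kernel bounded by $1$, with no condition on its information gain.

*Proof of Theorem 7.* Let $e_t=f_t-\hat f_t$ and $\Psi_t=\Phi_t(\hat f_t)W$. Lemma 10 bounds $\Delta_t(\hat a_t)-2\epsilon$ by $\langle e_t,\Psi_t\rangle-\delta\|\Psi_t\|_1$. Lemma 11 then gives, with probability at least $1-\epsilon$,
$$\sum_t\omega_t\big(\Delta_t(\hat a_t)-2\epsilon\big)\le\beta\sqrt\lambda\,\|W\|.$$
It also shows that at most $2\Gamma/\nu^2$ rounds have $\omega_t<1$. Gaps lie in $[0,2]$, so exploration and the failure event each cost at most $2\epsilon T$. Hence
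$$\mathbb ER_T\le6\epsilon T+\beta\sqrt\lambda\,\|W\|+4\Gamma\beta^2/\delta^2.$$
We have $\beta^2=36K^2\Gamma/\epsilon^3$, and $\delta\ge\epsilon^5/80$ by Lemma 16. So the last term is $O(K^2\Gamma^2\epsilon^{-13})$. Two choices satisfy the hypothesis of Lemma 11.

- Take $\lambda=(2B)^{-2p}$ and $\Gamma=(d+1)^p\ln(1+TG^2/\lambda)$. Then $\sqrt\lambda\|W\|\le1$ and $\Gamma=O((d+1)^{2p}\log(BT/\epsilon))$. This gives the first branch.
- Take $\lambda=TG^2$ and $\Gamma=1$. Then $\beta\sqrt\lambda\|W\|\le\epsilon T+\beta^2G^2\|W\|^2/\epsilon$ and $G^2\|W\|^2\le(2B/\epsilon)^{8p}$. This gives the second branch.

Lemma 16 proves (6), and Lemma 17 proves the running time. ∎

*Proof of Corollary 8.* We may assume $\rho_0\ge1/2$. Put $Y=c\,\mathcal E(L)\le c\log T$ and $\epsilon=2^{-Y}$, for a small constant $c$. If $\epsilon>1-\rho_0$, the bound $R_T\le2T$ suffices.

Otherwise $Y\ge1$. Apply Theorem 7 with misspecification level $\max\{\rho,\epsilon\}$. By (6), $p=O(1+Y/L)$, with a constant independent of $c$. There are two cases.

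- If $Y\le L$ or $Y\le2c\sqrt{L\log T}$, the logarithm of the second branch is $8p(Y+1)=O(Y+Y^2/L)=O(c\log T)$.
- Otherwise (1) gives $L<Y\le2cL\log T/\log d$. Then $4p\log(d+1)=O(c\log T)$, which bounds the first branch.

Also $\epsilon^{-13}\le T^{13c}$. For small $c$, the second term of (5) is therefore $O(\sqrt T)$, which is $O(\epsilon T)$. The learner is efficient because $p=O(\log T)$ and $1/\epsilon\le T$. ∎

### 4.1 Regret Analysis

The next lemma is the only step that uses (2). The $j$th term of (4) is a reliable test when $\tau_j$ is about $g(\hat a)$ or larger. At smaller scales it can point the wrong way. But at those scales $A_j$ is large, so the products $\Pi_j$ move the weight to the first reliable scale.

**Lemma 10 (Certificate).** In any round satisfying (2), and for every forecast $\hat f$,
$$\langle f-\hat f,\Psi\rangle-\delta\|\Psi\|_1\ge\Delta(\hat a)-2\epsilon.$$

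*Proof.* Let $H=\max_as_a$, attained at $a^*$. Then $g(a)=H-s_a$ and $H=g(\hat a)\in[0,2]$. Define the centered errors
$$v_a=(f-\hat f)(a)-(f-\hat f)(\hat a)=u_a+\Delta(\hat a)-\Delta(a).$$
We have $\langle f-\hat f,\Psi\rangle=\sum_av_a\psi_a$ and $\|\Psi\|_1\le2\sum_a|\psi_a|$. Since $r$ is even, each $\Pi_j$ is nonnegative. So the left side of the lemma is at least $\tau_0\sum_{j=0}^J\Pi_jM_j$, where
$$M_j=\sum_a|z_{a,j}|^{r-1}\big(\operatorname{sign}(z_{a,j})\,h_{a,j}v_a-2\delta h_{a,j}\big).$$

**Step 1: $z_{a,j}$ approximates $h_{a,j}v_a$.** By (2),
$$u_a+H-\kappa(H-s_a)\le v_a\le\kappa(u_a+H)-(H-s_a).$$
We have $z_{a,j}/h_{a,j}=\bar\kappa(u_a+\tau_j)+s_a-\tau_j$ and $\bar\kappa\bar\rho=\kappa-\bar\kappa=\bar\kappa-1/\kappa$. So these two bounds can be rewritten as
$$\frac{v_a}\kappa\ge\frac{z_{a,j}}{h_{a,j}}-\bar\kappa\bar\rho(u_a+\tau_j)-\Big(1-\frac1\kappa\Big)(H-\tau_j),$$
$$v_a\le\frac{z_{a,j}}{h_{a,j}}+\bar\kappa\bar\rho(u_a+\tau_j)+(\kappa-1)(H-\tau_j).$$
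Both $1-1/\kappa$ and $\kappa-1$ lie in $[0,2\bar\kappa\bar\rho]$. Put $\chi_j=\max\{1,H/\tau_j\}$. Each total error term is then at most $\bar\kappa\bar\rho(u_a+\tau_j)(2\chi_j-1)$, and $2\chi_j-1\le\chi_j^2$. Multiplying by $h_{a,j}$ gives
$$\kappa(z_{a,j}-b_j)\le h_{a,j}v_a\le z_{a,j}+b_j,\qquad b_j=\alpha^{-4}\chi_j^2.$$
Consequently $\operatorname{sign}(z_{a,j})h_{a,j}v_a$ is always at least $-\kappa b_j$. It is at least $|z_{a,j}|-b_j$ when $|z_{a,j}|\ge b_j$. We also have $2\delta h_{a,j}\le\gamma/(2\alpha)$, because $h_{a,j}\le\alpha/\tau_0$.

Let $j_0\le J$ be the index with $\tau_{j_0}\le\max\{H,\tau_0\}<\tau_{j_0+1}$.

**Step 2: Scales $j\ge j_0$.** Here $\chi_j\le\alpha$, so $b_j\le\alpha^{-2}$. Write $z=z_{a,j}$. If $|z|\ge1/\alpha$, then $|z|-b_j\ge\gamma|z|$, and the summand of $M_j$ is at least $\frac\gamma2z^r$. If $|z|<1/\alpha$, the summand is at least
$$-(\kappa+1)\alpha^{1-r}\ge\frac\gamma2z^r-3\kappa\alpha^{1-r}.$$
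Summing over $a$ and using (3) gives $M_j\ge\frac\gamma2A_j-\frac\gamma4$. Therefore
$$\sum_{j=j_0}^J\Pi_jM_j\ge\sum_{j=j_0}^J\Big(\frac\gamma2\Pi_{j+1}-\frac\gamma4\Pi_j\Big)\ge\frac\gamma4(\Pi_{j_0+1}-\Pi_{j_0}).\tag{7}$$
If $H<\tau_0$, then $j_0=0$ and $\tau_0\sum_j\Pi_jM_j\ge-\tau_0\ge-\epsilon$. Also $\Delta(\hat a)\le\kappa H\le\epsilon$, so the lemma holds. From now on assume $H\ge\tau_0$.

**Step 3: Scales $j<j_0$.** For every $j\le j_0$ we have $s_{a^*}=H\ge\tau_j$. Hence $z_{a^*,j}\ge\alpha$ and $A_j\ge\alpha^r\ge K$. For $j<j_0$ we have $b_j\le\alpha^{2(j_0-j)}$, so
$$M_j\ge-(\kappa b_j+1)\sum_a|z_{a,j}|^{r-1}\ge-2\kappa\alpha^{2(j_0-j)}(K+A_j)\ge-4\kappa\alpha^{2(j_0-j)}A_j.$$
Moreover, $\Pi_jA_j=\Pi_{j+1}\le\alpha^{-r(j_0-j)}\Pi_{j_0+1}$. By (3),
$$\sum_{j<j_0}\Pi_jM_j\ge-4\kappa\,\Pi_{j_0+1}\sum_{i\ge1}\alpha^{-(r-2)i}\ge-\frac\gamma{16}\Pi_{j_0+1}.\tag{8}$$

**Step 4: Combining the scales.** Add (7) and (8). Use $\Pi_{j_0}\le\Pi_{j_0+1}/4$, then $\Pi_{j_0+1}\ge\alpha^{r(j_0+1)}$, and then (3):
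$$\tau_0\sum_j\Pi_jM_j\ge\frac{\gamma\tau_0}8\Pi_{j_0+1}\ge\frac\gamma8\alpha^{r-2}\tau_{j_0+1}\ge\kappa H\ge\Delta(\hat a).\qquad∎$$

### 4.2 Calibration Analysis

**Lemma 11 (Calibration).** Suppose $\Gamma\ge1$ and $\Gamma\ge\min\{D\ln(1+TG^2/\lambda),\,TG^2/\lambda\}$. Then at most $2\Gamma/\nu^2$ rounds have $\omega_t<1$. With probability at least $1-\epsilon$,
$$\sum_t\omega_t\big(\langle e_t,\Psi_t\rangle-\delta\|\Psi_t\|_1\big)\le\beta\sqrt\lambda\,\|W\|.$$

*Proof.* **Step 1: Leverage.** Let $\ell_t=\|F_t\Sigma_{t-1}^{-1/2}\|_F$, so $\ell_t\le\nu\le1$. Then
$$\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=\det(I+F_t\Sigma_{t-1}^{-1}F_t^\top)\ge1+\ell_t^2\ge\exp(\ell_t^2/2).$$
The matrix $\sum_tF_t^\top F_t$ has trace at most $TG^2$. Hence $\sum_t\ell_t^2\le2\ln\det(\Sigma_T/\lambda)\le2\Gamma$. A round with $\omega_t<1$ has $\ell_t=\nu$, which proves the first claim.

**Step 2: The inner loop.** The quantity $\|S_t\|_{\Sigma_t^{-1}}$ grows by at most $\|\hat e_t\|\le\sigma$ per round. So $\|V_t(\hat f)\|\le\sigma T$ for every $\hat f$. Projection onto a convex set is nonexpansive, so
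$$\|\hat f^{i+1}-f_t\|^2\le\|\hat f^i-f_t\|^2-2\eta\langle f_t-\hat f^i,V_t(\hat f^i)\rangle+\eta^2\sigma^2T^2.$$
Summing over $i$ gives
$$\frac1N\sum_{i=1}^N\langle f_t-\hat f^i,V_t(\hat f^i)\rangle\le\frac K{2\eta N}+\frac{\eta\sigma^2T^2}2\le\frac1T.\tag{9}$$
We will use only the bound $2/T$, which leaves room for rounding.

**Step 3: Accumulated error.** Since $\Sigma_t\succeq\Sigma_{t-1}$,
$$\|S_t\|^2_{\Sigma_t^{-1}}\le\|S_{t-1}\|^2_{\Sigma_{t-1}^{-1}}+2\langle\hat e_t,V_t(\hat f_t)\rangle+\sigma^2\ell_t^2.$$
Nature fixes $f_t$ before $\hat f_t$ is drawn. Given the past, nature's move and $\hat f_t$, the estimate $\hat e_t$ has mean $e_t$. So the conditional mean of $\langle\hat e_t,V_t(\hat f_t)\rangle$ is the left side of (9). Thus $\mathbb E\|S_T\|^2_{\Sigma_T^{-1}}\le4+2\sigma^2\Gamma$.

Expand $Z_t=\sum_{i\le t}F_i^\top(\hat e_i-e_i)$ in the same way. Its cross terms have mean zero, and $\hat e_t-e_t$ has conditional second moment at most $\sigma^2$. So $\mathbb E\|Z_T\|^2_{\Sigma_T^{-1}}\le2\sigma^2\Gamma$.

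It follows that $\mathbb E\|S_T-Z_T\|^2_{\Sigma_T^{-1}}\le8+8\sigma^2\Gamma\le\epsilon\beta^2$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1-\epsilon$,
$$\sum_t\omega_t\langle e_t,\Psi_t\rangle=\langle S_T-Z_T,W\rangle\le\beta\|W\|_{\Sigma_T}.\tag{10}$$

**Step 4: Using the margin.** Each vector $F_tW=\omega_t\Psi_t$ has norm at most $\ell_t\|W\|_{\Sigma_{t-1}}\le\nu\|W\|_{\Sigma_T}$. Hence
$$\|W\|^2_{\Sigma_T}=\lambda\|W\|^2+\sum_t\|F_tW\|^2\le\|W\|_{\Sigma_T}\Big(\sqrt\lambda\,\|W\|+\nu\sum_t\omega_t\|\Psi_t\|_1\Big).$$
Divide by $\|W\|_{\Sigma_T}$, substitute into (10), and use $\beta\nu=\delta$. ∎

## 5 Results on Computational Hardness

Call an instance *simple* if it satisfies Definition 1 and Assumption 4 with $K=2$ and $B=1$, its contexts are i.i.d., and its mean reward is a fixed function of the feature vector. Duplicating an arm extends the results below to any fixed $K$. Symbols introduced in this section are unrelated to those of Section 4.

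**Theorem 12.**

(a) Suppose that for some fixed $\rho>0$ and $c>0$, an efficient learner has $\mathbb ER_T\le\mathrm{poly}(d)\,T^{1-c}$ on all simple $\rho$-GAM instances. Then LPN in dimension $n$ can be broken in time $2^{O(\sqrt{n\log n})}$.

(b) Suppose Assumption 5 holds and fix $\rho_0<1$. For every efficient learner there is a constant $C$ with the following property. For all large $T$, all $2\le d\le T$ and all $0<\rho\le\rho_0$, some simple $\rho$-GAM instance has
$$\mathbb ER_T\ge T\,2^{-C\,\mathcal E(\tilde L)},\qquad\tilde L=(L+\log\log T)\log\log T.$$

**Remark 13.** We have $\mathcal E(\tilde L)\le2(\log\log T)^2\mathcal E(L)$. So part (b) matches Corollary 8 up to that factor in the exponent. If $\rho\ge d^{-o(1/\log\log d)}$ and $T$ is any fixed power of $d$ with $T\ge d$, then $\mathcal E(\tilde L)=o(\log T)$. This excludes regret $\mathrm{poly}(d)\,T^{1-c}$.

Both parts follow from one reduction, proved in Sections 5.1 and 5.2.

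**Lemma 14 (Reduction).** Let $m,k,b$ be positive integers and $q=2^m$. Assume
$$q\ge16k/\rho,\qquad d\ge q^{b+3},\qquad T\ge10^4q^{4k}.$$
Suppose an efficient learner has $\mathbb ER_T\le Tq^{-(b+2k)}/200$ on every simple $\rho$-GAM instance of dimension $d$. Then LPN in dimension $mkb$ can be broken in time $\mathrm{poly}(T,d)$, where the polynomial depends only on the learner.

*Proof of Theorem 12.* **(a)** Let $m=\lceil\log(16k/\rho)\rceil$, and take the least $k$ with $mk^2\ge n$. Then $m=O(\log n)$ and $mk^2=O(n)$. Set $b=k$, $d=q^{k+3}$ and $T=q^{Ak}$. For a large constant $A$, the hypotheses of Lemma 14 hold. The resulting time is $2^{O(mk)}=2^{O(\sqrt{n\log n})}$. Dimension $n$ reduces to dimension $mk^2$ by appending secret coordinates that the distinguisher draws itself.

**(b)** If $C\mathcal E(\tilde L)\ge\log T$, the claim is at most $\mathbb ER_T\ge1$. For this, take arms $\pm x$ with $\|x\|=1$ and exactly linear rewards with $w_*=\pm x$. The first round costs at least $1$ for one of the two signs.

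So assume $C\mathcal E(\tilde L)<\log T$. Then the minimum in (1) is its second entry, and $\log d\ge C\tilde L$.

Since $d\le T$, the distinguisher of Lemma 14 has circuits of size $T^{C_1}$ for a constant $C_1$. Put $n_0=\lceil C_2\log T\log\log T\rceil$ with $C_2=2C_1/c_0$. For large $T$, Assumption 5 rules out such circuits in every dimension in $[n_0,2n_0]$. Choose
$$m=\Big\lceil\log\frac{16n_0}\rho\Big\rceil,\qquad b=\Big\lfloor\min\Big\{\frac{\log d}m-3,\ \sqrt{\frac{n_0}m}\Big\}\Big\rfloor,\qquad k=\Big\lceil\frac{n_0}{mb}\Big\rceil.$$
Then $m=O(L+\log\log T)$ and $mn_0=O(\tilde L\log T)$, with constants independent of $C$. For large $C$ and $T$ we have $8m\le\log d\le n_0$. This implies
$$b\ge\tfrac12\min\big\{\log d/m,\ \sqrt{n_0/m}\big\},\qquad q^{b+3}\le d,\qquad q\ge16k/\rho,\qquad n_0\le mkb\le2n_0.$$
Moreover,
$$m(b+2k)\le\sqrt{mn_0}+2m+\frac{2n_0}b\le7\sqrt{mn_0}+\frac{4mn_0}{\log d}\le C_3\,\mathcal E(\tilde L),$$
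where $C_3$ does not depend on $C$.

Take $C\ge4C_3+8$. Then $q^{4k}\le\sqrt T$, so $T\ge10^4q^{4k}$ for large $T$. By Lemma 14 and Assumption 5, some simple instance has
$$\mathbb ER_T>Tq^{-(b+2k)}/200\ge T2^{-C\mathcal E(\tilde L)}.\qquad∎$$

### 5.1 The Hard Instance

Let $\mathcal P_k$ be the space of polynomials over $\mathbb F_q$ of degree less than $k$. Identify $\mathcal P_k^b$ with $\mathbb F_2^{mkb}$ through an $\mathbb F_2$-basis. For $U,s\in\mathcal P_k^b$, write $U\cdot s=\sum_iU_is_i\in\mathcal P_{2k-1}$. Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace.

Call an $\mathbb F_q$-linear functional $\Lambda$ on $\mathcal P_{2k-1}$ *regular* if the form $(u,v)\mapsto\Lambda(uv)$ on $\mathcal P_k$ is nondegenerate. The determinant of the Hankel matrix $(\Lambda(X^{i+j}))_{0\le i,j<k}$ is a polynomial of degree $k$ in the coordinates of $\Lambda$. It is nonzero when $\Lambda$ extracts the coefficient of $X^{k-1}$. By the Schwartz–Zippel lemma, at most a fraction $k/q\le1/16$ of all functionals are irregular.

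For $E\in\mathcal P_{2k-1}$, define
$$\mu(E)=\mathbb E_{\Lambda\text{ regular}}\,(-1)^{\operatorname{Tr}\Lambda(E)}.$$
Clearly $\mu(0)=1$. For $E\ne0$, the average over *all* functionals is zero. Hence
$$|\mu(E)|\le\frac{k/q}{1-k/q}\le\frac{2k}q\qquad(E\ne0).\tag{11}$$

Fix a secret $s\in\mathcal P_k^b$ and put $Q=q^{b+1}$. Each round of the instance $\mathcal I_s$ is generated independently as follows.

- **Context.** Draw $U\in\mathcal P_k^b$ and $P\in\mathcal P_{2k-1}$ uniformly and independently. Put $E=P-U\cdot s$. Thus $P$ is a guess of $U\cdot s$, and it is correct with probability $\pi=q^{1-2k}$.
- **Features.** Index the coordinates by $\{0\}\cup(\mathbb F_q\times\mathbb F_q^b\times\mathbb F_q)$, and pad with zeros up to dimension $d$. Set
$$x_1=\mathbf 1_0,\qquad x_2=\frac1q\sum_{z\in\mathbb F_q}\mathbf 1_{(z,U(z),P(z))}.$$
- **Rewards.** Arm $1$ pays $1/(4Q)$. Arm $2$ pays $Y/Q$, where $Y=(-1)^{\operatorname{Tr}\Lambda(E)+e}$. Here $\Lambda$ is a uniform regular functional and $e$ is $\mathrm{Bernoulli}(1/4)$. Both are fresh and hidden from the learner.

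The distribution of the features does not depend on $s$.

**Lemma 15.** For every $s$, the instance $\mathcal I_s$ is simple and $\rho$-GAM.

*Proof.* The means satisfy $Qf(1)=1/4$ and $Qf(2)=\mu(E)/2$. Since $q\ge2k$, the vector $x_2$ determines $(U,P)$. So the mean is a fixed function of the feature vector. Define
$$w_*(0)=\frac1{4Q},\qquad w_*(z,u,v)=\frac1{2Q}\,\mathbb I[v=u\cdot s(z)].$$
Exactly $Q$ triples satisfy the indicator, so $\|w_*\|\le1$. The features also have norm at most $1$.

The model is exact on arm $1$. On arm $2$,
$$Q\,w_*^\top x_2=\frac{\#\{z:E(z)=0\}}{2q}.$$
If $E=0$, this equals $1/2=Qf(2)$, so the model is exact.

If $E\ne0$, then $E$ has fewer than $2k$ roots, and the value lies in $[0,k/q]$. By (11), $|Qf(2)|\le k/q$. So the model error is at most $2k/(qQ)\le\rho/(8Q)$. The gap of arm $2$ is at least $(1/4-1/16)/Q\ge1/(8Q)$. This verifies Definition 1. ∎

### 5.2 Reduction Analysis

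*Proof of Lemma 14.* **Step 1: One sample gives one round.** Let $(\ell,\mathsf y)$ be an input sample, where $\ell$ is a uniform $\mathbb F_2$-linear functional on $\mathcal P_k^b$. Draw a uniform regular $\Lambda$. Consider the $\mathbb F_2$-linear map
$$U\longmapsto\big(s'\mapsto\operatorname{Tr}\Lambda(U\cdot s')\big)$$
from $\mathcal P_k^b$ to its dual.

This map is injective. Indeed, if $U\ne0$, regularity gives an $s'$ with $\Lambda(U\cdot s')\ne0$. Scaling $s'$ by a suitable element of $\mathbb F_q$ makes the trace nonzero. The two spaces have equal size, so the map is a bijection.

Let $U$ be the preimage of $\ell$. It is uniform for every value of $\Lambda$, so it is independent of $\Lambda$. Draw $P$ uniformly, form the features from $(U,P)$, and set
$$Y=(-1)^{\operatorname{Tr}\Lambda(P)+\mathsf y}.$$
If $\mathsf y=\ell(s)+e$, then $Y=(-1)^{\operatorname{Tr}\Lambda(P-U\cdot s)+e}$. We have then produced exactly one round of $\mathcal I_s$. If $\mathsf y$ is uniform, then $Y$ is a fair sign independent of the features.

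**Step 2: The test.** Run the learner for $T$ such rounds, stopping it if it exceeds its time bound. Compute
$$Z=\sum_{t=1}^T\mathbb I[a_t=2]\,(Y_t-1/4).$$
Accept if the learner finished and $Z\ge\pi T/8$. Note that $\pi^2T\ge10^4$.

With uniform labels, $Z$ is at most $\sum_t\mathbb I[a_t=2]Y_t$. This is a martingale with variance at most $T$. By Chebyshev's inequality, the test accepts with probability at most $64/(\pi^2T)<0.01$.

With LPN labels, the best arm exceeds arm $1$ by $\mathbb I[E_t=0]/(4Q)$. Therefore $Z=\pi T/4-QR_T+M$, where
$$M=\sum_t\Big(\tfrac14\big(\mathbb I[E_t=0]-\pi\big)+\mathbb I[a_t=2]\big(Y_t-\tfrac12\mu(E_t)\big)\Big).$$
For each fixed $s$, $M$ is a martingale with variance at most $2T$. So $\Pr[|M|\ge\pi T/16]\le512/(\pi^2T)<0.06$.

By Lemma 15 and the regret hypothesis, $Q\,\mathbb ER_T\le\pi T/200$. Since $R_T\ge0$, Markov's inequality gives $\Pr[QR_T\ge\pi T/16]\le0.08$. Thus the test accepts with probability at least $0.86$.

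**Step 3: Running time.** Sample each regular $\Lambda$ by rejection, with at most $\lceil\log(100T)\rceil$ attempts. This changes each acceptance probability by at most $0.01$, so the advantage remains above $1/2$. The remaining work is arithmetic in $\mathbb F_q$ with $q\le d$, and linear algebra in dimension $mkb\le\log T\log d$. It takes time $\mathrm{poly}(T,d)$. ∎

## 6 Conclusion

With a fixed number of arms, gap-adjusted misspecification costs little statistically, and its real price is computational. An efficient learner can achieve sublinear regret at every fixed $\rho<1$, in any dimension and with any bounded kernel. Under Assumption 5, the best such regret is governed by (1), up to a factor $O((\log\log T)^2)$ in the exponent. The lower bound also applies to any reinforcement learning model that contains these contextual bandits as its one-step case.

Some questions remain. We do not determine the largest $\rho$ that permits exactly $\sqrt T$ regret in polynomial time, or the optimal dependence on a growing number of arms. The polynomial running time of Algorithm 1 is also large, and a practical version would be valuable.

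## Appendix A. Technical Lemmas

**Lemma 16 (Parameters).** We have $\tau_0\ge\epsilon^2/2$, $\alpha^2\le1/\epsilon$ and $\delta\ge\epsilon^5/80$. If $\rho\le\rho_0<1$, then (6) holds.

*Proof.* The first two bounds follow from $\kappa\le2/\epsilon$ and $\bar\rho\ge\rho\ge\epsilon$. The third follows from them and
$$\gamma=1-\bar\rho^{1/5}\ge\frac{1-\bar\rho}5=\frac{(1-\rho)^2}{5(1+\rho^2)}\ge\frac{\epsilon^2}{10}.$$

For $\rho\le\rho_0$, both $\kappa$ and $1/\gamma$ are bounded. Also $\log(1/\bar\rho)$ is at least $L-2$ and at least a positive constant, so $\log\alpha=\Omega(L)$. Now (6) follows from
$$r\le4+\frac{\log(64K\kappa/\gamma)}{\log\alpha},\qquad J\le\frac{\log(2\kappa/\epsilon)}{\log\alpha}.\qquad∎$$

*Proof of Lemma 6.* Let $\bar\theta=(\theta,1)$ and $\xi_{a,j}=\big(h_{a,j}(x_a-x_{\hat a}),\ \alpha-h_{a,j}\tau_j\big)$. Then $z_{a,j}=\langle\xi_{a,j},\bar\theta\rangle$ and $\|\xi_{a,j}\|\le3\alpha/\tau_0$. Define
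$$W=\bigoplus_{j=0}^J\bar\theta^{\otimes(r(j+1)-1)},\qquad\phi_a=\bigoplus_{j=0}^J\tau_0h_{a,j}\Big(\bigotimes_{i<j}\sum_{a'}\xi_{a',i}^{\otimes r}\Big)\otimes\xi_{a,j}^{\otimes(r-1)}.$$
Then $\psi_a=\langle\phi_a,W\rangle$. So $\Psi=\Phi W$ with $\Phi=\sum_a(\mathbf 1_a-\mathbf 1_{\hat a})\phi_a^\top$.

The tensor orders are distinct and less than $p$. Hence $D\le(d+1)^p$ and $\|W\|^2\le\sum_{i<p}(2B^2)^i\le(2B)^{2p}$.

Finally, $\tau_0h_{a,j}\le\alpha$, and $2K\alpha\le\alpha^r$ by (3). Therefore
$$\|\Phi\|_F\le2\sum_a\|\phi_a\|\le\sum_{j=0}^J2\alpha K^{j+1}\Big(\frac{3\alpha}{\tau_0}\Big)^{r(j+1)-1}\le\frac13\sum_{j=0}^J\Big(\frac{3\alpha^2}{\tau_0}\Big)^{r(j+1)}\le\Big(\frac{3\alpha^2}{\tau_0}\Big)^p.$$
By Lemma 16, this is at most $(6/\epsilon^3)^p\le G$. ∎

**Lemma 17 (Implementation).** With either choice of $\lambda$ and $\Gamma$ in the proof of Theorem 7, Algorithm 1 runs in the stated time. It uses the features only through inner products.

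*Proof.* Take two pairs of features and forecast, and mark the quantities of the second with a tilde. Inner products of tensors factor, so
$$\langle\phi_a,\tilde\phi_{a'}\rangle=\tau_0^2\sum_{j=0}^Jh_{a,j}\tilde h_{a',j}\,\langle\xi_{a,j},\tilde\xi_{a',j}\rangle^{r-1}\prod_{i<j}\sum_{b,b'\in[K]}\langle\xi_{b,i},\tilde\xi_{b',i}\rangle^r.$$
Thus inner products between rows of any two matrices $\Phi$ take polynomial time.

Stack $F_1,\dots,F_{t-1}$ into a matrix $\Xi$, and stack $\hat e_1,\dots,\hat e_{t-1}$ into a vector $\hat e$. Then
$$S_{t-1}=\Xi^\top\hat e,\qquad\Sigma_{t-1}^{-1}=\lambda^{-1}\big(I-\Xi^\top(\lambda I+\Xi\Xi^\top)^{-1}\Xi\big).$$
So $\omega_t(\hat f)$ and $V_t(\hat f)$ require only such inner products and the inversion of a matrix of order at most $KT$. There are $O(NT)$ evaluations in total.

It remains to handle finite precision. Round each iterate $\hat f^i$ to a grid in $[-1,1]^K$, and define all later quantities from the rounded forecasts. All magnitudes are at most $2^{\mathrm{poly}}$, and each inverted matrix has least eigenvalue at least $\lambda\ge2^{-\mathrm{poly}}$. Polynomially many bits therefore suffice to evaluate $V_t$ at a rounded iterate to exponentially small error.

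The derivation of (9) uses no continuity of $V_t$. With an exponentially fine grid, these errors change its right side by at most $1/T$. The proof of Lemma 11 allows for this. ∎
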